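# On the near-optimal $\ell_p$-sparsity, $p\ge 1/3$, of basis pursuit with dense Szegő dictionaries

Claude

*Autonomous unpublished manuscript*

**This paper studies $\ell_1$-minimal expansions of signals in $H^2(\mathbb D)$ by normalized Szegő kernels. The kernel parameters range over any closed set that is sufficiently dense in the pseudohyperbolic metric. For $1/3\le p\le1$, we prove that every $\ell_1$-minimal expansion is also $\ell_p$-minimal up to a constant factor, when the moduli of coefficients in the same Whitney cell are added together. No incoherence, separation of poles or sign condition is assumed. On a separated grid of this density, the $n$ largest terms attain every rate $n^{-\alpha}$, $1/2<\alpha\le5/2$, that best rational approximation attains. The underlying inequality also gives stable recovery from Gaussian measurements. Some restriction on $p$ is necessary: every such grid carries a two-term signal whose $\ell_1$-minimal expansions are not in $\ell_p$ for small $p$.**

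**Keywords:** Hardy space; Szegő kernel; basis pursuit; rational approximation; compressed sensing; sparse representation

## 1. Introduction

Many analytic signals are well approximated by short combinations of the normalized Szegő kernels

$$e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad a\in\mathbb D .$$

Finding the best combination is the nonconvex problem of rational approximation in $H^2=H^2(\mathbb D)$. Adaptive Fourier decomposition [1] treats it greedily. Li and Qian [2] proposed to use basis pursuit (BP) [3] instead. For a parameter set $\Lambda\subset\mathbb D$, this is the convex problem

$$\min\|\mu\|_1\quad\text{subject to}\quad f=S\mu:=\int e_a\,d\mu(a),\tag{1}$$

where $\mu$ is a complex measure on $\Lambda$ and $\|\mu\|_1$ is its total variation. They estimated the singular values of the dictionary on a polar grid. They also observed numerically that BP and compressed sensing (CS) return sparse representations. The question behind these experiments is the following: if $f$ has a sparse expansion, must the expansion selected by (1) be sparse too?

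The usual theory does not answer it. Exact recovery, and the agreement of $\ell_1$ and $\ell_p$ minimizers, are known under incoherence, null space or restricted isometry conditions [4–6]. For continuous dictionaries one assumes separated atoms [7] or positive coefficients [8]. Here neighboring atoms are almost parallel, and exact recovery fails already for two atoms (Section 4). Other work avoids the difficulty by changing the convex program [9, 10]. Likewise, the classical theory [11, 12] constructs sparse kernel expansions, but does not show that (1) finds them.

For $\ell_1$-minimization with a coherent dictionary, März *et al.* [13] express the sampling rate through the $\ell_1$-minimal representations, whose sparsity is the unknown in our question. The general bound that needs no such information decays like $m^{-1/2}$ in the number $m$ of measurements [14, Theorem 7.1]. Shah *et al.* [15] use the same kernels with a different normalization. They prove consistency and ask whether the geometry of the dictionary gives faster rates.

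We answer the question for all sets $\Lambda$ that are $\delta_0$-dense in the pseudohyperbolic metric, where $\delta_0$ is a small absolute constant. Suppose, for simplicity, that $\Lambda$ is also separated, so that a solution of (1) is a sequence $x$. Then, for $1/3\le p\le 1$,

$$\|x\|_{\ell_p}\le C(p,\Lambda)\,\inf\Big\{\|c\|_{\ell_p}: f=\sum_jc_je_{a_j},\ a_j\in\mathbb D\Big\}.\tag{2}$$

The points $a_j$ may lie off the grid, cluster, or approach the unit circle. Thus one convex program solves a range of nonconvex problems up to constants. In particular, thresholding its solution matches the rates $n^{-\alpha}$ of best rational approximation for $1/2<\alpha\le5/2$.

If $|a_j|\le1-1/N$ and $N\ge m^2$, then CS with $m\ge C\log N$ Gaussian measurements has error $O\big((\log N/m)^{1/p-1/2}\big)\|c\|_{\ell_p}$ for the same $p$. In the opposite direction, (2) fails for small $p$ on every separated $\delta_0$-dense grid. We do not determine the critical exponent, and our proof gives no numerical value for $\delta_0$.

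The proof modifies a dual function of (1), so that it barely changes near the large terms of a sparse expansion and becomes smaller far from them. The modification must not increase the dual norm at all. This is possible because the horizontal fractional Laplacian of order $b\le2$ has a definite sign at a maximum of the dual function. The order $2$ produces the exponent $1/3=1/(1+2)$.

Section 2 contains the notation and the lemmas. The theorems are proved in Section 3, and Section 4 gives two explicit examples.

## 2. Preliminaries and notations

The norm of $H^2$ is written $\|\cdot\|$, and $P_K$ is the orthogonal projection onto polynomials of degree less than $K$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

Let $\varrho(a,b)=|a-b|/|1-\bar ab|$. A set $\Lambda$ is *$\delta$-dense* if it is relatively closed in $\mathbb D$ and every point of $\mathbb D$ is within $\varrho$-distance $\delta$ of it. The choice $\Lambda=\mathbb D$ is allowed. The set is *separated* if the $\varrho$-distances between its points are bounded below by a positive number. The finite complex measures on $\Lambda$ form the space $M(\Lambda)$. Put

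$$\tilde g(a)=\langle g,e_a\rangle=\sqrt{1-|a|^2}\,g(a),\qquad [g]_\Lambda=\sup_\Lambda|\tilde g|,\qquad [g]=[g]_{\mathbb D},$$

$$\|f\|_\Lambda=\inf\{\|\mu\|_1:\mu\in M(\Lambda),\ S\mu=f\}.$$

We have $\langle g,S\mu\rangle=\int\tilde g\,d\bar\mu$ and $\tilde g\in C_0(\mathbb D)$. By weak-star compactness, all the minimization problems below have solutions when they are feasible.

Partition $\mathbb D$ into the Whitney *cells*

$$Q_{k,l}=\{re^{ix}:1-2^{-k}\le r<1-2^{-k-1},\ \ 2\pi l2^{-k}\le x<2\pi(l+1)2^{-k}\},$$

where $k\ge0$ and $0\le l<2^k$. Their hyperbolic diameters are bounded, so a separated set has a bounded number $J$ of points in each cell. Let $\mu_1^*\ge\mu_2^*\ge\cdots$ be the masses $|\mu|(Q)$ in decreasing order, and set

$$\|\mu\|_p=\Big(\sum_j(\mu_j^*)^p\Big)^{1/p},\qquad t_n(\mu)=\sum_{j>n}\mu_j^*.$$

The restriction of $\mu$ to its $n$ heaviest cells is denoted by $\mu^{(n)}$. For $\mu=\sum c_j\delta_{a_j}$ and $p\le1$, we have $\|\mu\|_p\le\|c\|_{\ell_p}$. If the $a_j$ are distinct and each cell contains at most $J$ of them, then also $\|c\|_{\ell_p}\le J^{1/p-1}\|\mu\|_p$.

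The first three lemmas are essentially classical.

*Lemma 2.1*
There is a constant $C_0$ such that, for any $a,b\in\mathbb D$, some unimodular $\zeta$ satisfies

$$|\langle g,e_a-\zeta e_b\rangle|\le C_0\,\varrho(a,b)\,[g]\qquad(g\in H^2).\tag{3}$$

If $\Lambda$ is $\delta$-dense and $C_0\delta\le1/2$, then $[g]_\Lambda\ge(1-C_0\delta)[g]$ and

$$\|f\|_\Lambda=\sup\{\operatorname{Re}\langle g,f\rangle: g\text{ a polynomial},\ [g]_\Lambda\le1\}.\tag{4}$$

In particular, $\|S\sigma\|_\Lambda\le2\|\sigma\|_1$ for all $\sigma\in M(\mathbb D)$.

*Proof*
Let $\varphi_a(z)=(a-z)/(1-\bar az)$ and $h=e_a\cdot(g\circ\varphi_a)$. Then $\tilde h$ equals $\tilde g\circ\varphi_a$ times a unimodular function independent of $g$. So it suffices to prove (3) for $a=0$, with $\zeta=1$. This follows from Cauchy's estimates if $|b|\le1/2$, and it is trivial otherwise. The bound for $[g]_\Lambda$ is immediate from (3).

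The inequality $\ge$ in (4) is clear. If the supremum is finite, extend the functional $\tilde g|_\Lambda\mapsto\langle g,f\rangle$ to $C_0(\Lambda)$ with the same norm. The extension is integration against some $\bar\mu$, and then $S\mu=f$. □

*Lemma 2.2*
For $\mu\in M(\mathbb D)$ we have $\|S\mu\|^2\le C\mu_1^*\|\mu\|_1$. Consequently,

$$\|S\mu-S\mu^{(2n)}\|\le Cn^{-1/2}t_n(\mu).\tag{5}$$

If $\mu$ is carried by at most $J$ points in each cell, then (5) also holds when $\mu^{(2n)}$ is replaced by the $n'$ largest terms of $\mu$, for any $n'\ge2Jn$.

*Proof*
Let $\|h\|=1$, and let $h^\#$ be its nontangential maximal function with a fixed large aperture. Let $\mathcal F_s$ be the set of cells on which $\sup|\tilde h|>s$. If $Q_{k,l}\in\mathcal F_s$, then $(h^\#)^2\ge2^{k-1}s^2$ on the corresponding boundary arc $I_{k,l}$. Summing a geometric series gives

$$\sum_{Q_{k,l}\in\mathcal F_s}2^k\mathbf 1_{I_{k,l}}\le4s^{-2}(h^\#)^2.$$

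Integration and the maximal theorem give $\#\mathcal F_s\le Cs^{-2}$. Hence

$$|\langle h,S\mu\rangle|\le\int_0^\infty\min\{\|\mu\|_1,\,C\mu_1^*s^{-2}\}\,ds\le C(\mu_1^*\|\mu\|_1)^{1/2}.$$

In both truncations, the discarded measure has total mass at most $t_n(\mu)$, and mass at most $t_n(\mu)/n$ in each cell. This proves (5). □

Let $\mathcal R_n$ be the set of functions $u(z)/\prod_{j=1}^n(1-\bar a_jz)$, where $a_j\in\mathbb D$ and $u$ is a polynomial of degree less than $n$. It contains all combinations of $n$ kernels. Put $\mathcal R_0=\{0\}$ and $R_n(f)=\operatorname{dist}(f,\mathcal R_n)$. The next lemma is a Bernstein inequality of Pekarskii's type [12]. The use of Green's formula with a Blaschke product follows Dyn'kin [16].

*Lemma 2.3*
Every $r\in\mathcal R_n$ has the form $S\sigma$ with $\|\sigma\|_q\le Cn^{1/q-1/2}\|r\|$ for all $1/4\le q\le1$.

*Proof*
Let $B$ be the Blaschke product with zeros $a_1,\dots,a_n$. On the unit circle $\overline{zr}=h\bar B$, where $h$ is analytic on $\overline{\mathbb D}$ and $\|h\|=\|r\|$. The smooth function $(1-(1-|B|^2)^8)/B$ also equals $\bar B$ there. For polynomials $g$, Green's formula gives

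$$\langle g,r\rangle=\frac1{2\pi i}\oint gh\bar B\,dz=\frac8\pi\int_{\mathbb D}gh\,\overline{B'}\,(1-|B|^2)^7\,dA .$$

So we take $d\sigma=\frac8\pi\bar hB'(1-|B|^2)^7(1-|a|^2)^{-1/2}dA$. The Cauchy–Schwarz inequality gives $|\sigma|(Q)\le CA_Qb_Q^7$, where

$$A_Q^2=\int_Q|hB'|^2(1-|a|^2)\,dA,\qquad b_Q=\sup_Q(1-|B|).$$

Since $hB'=(hB)'-h'B$, the Littlewood–Paley inequality gives $\sum A_Q^2\le C\|r\|^2$. By the Schwarz–Pick lemma, $1-|B|\ge cb_Q$ on $Q$. Hardy's inequality along radii therefore yields

$$\sum_Qb_Q^2\le C\int_{\mathbb D}\frac{(1-|B|)^2}{(1-|a|)^2}\,dA\le C\int_{\mathbb D}|B'|^2dA\le Cn .$$

As $b_Q\le1$ and $14q/(2-q)\ge2$, Hölder's inequality gives $\sum|\sigma|(Q)^q\le C\|r\|^qn^{1-q/2}$. □

We now construct the operator that modifies dual functions. We work first in the upper half-plane $\mathbb H$, with $z=x+iy$. Let $\mathcal E$ be the set of finite sums $G=\sum_{\xi>0}c_\xi e^{i\xi z}$ with $|G|\le y^{-1/2}$ on $\mathbb H$.

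Fix a nonnegative $\phi\in C_c^\infty(1,2)$ with $\int\phi(s)e^{-s}ds/s=1$, and put $\kappa(\zeta)=\frac1{2\pi}\int\phi(s)e^{is\zeta}ds$. Integration by parts gives $|\kappa(\zeta)|\le C(1+|\zeta|)^{-6}$ for $\operatorname{Im}\zeta\ge0$. Fourier inversion gives

$$\int_{\mathbb R}e^{i\xi u}\,\kappa\Big(\frac{z-u}v\Big)\frac{du}v=\phi(v\xi)e^{i\xi z}\qquad(\xi\in\mathbb R,\ v>0).\tag{6}$$

We insert a weight $w$ into Calderón's reproducing formula:

$$T_wG(z)=\iint_{\mathbb H}w(u+iv)\,G(u+iv)\,\kappa\Big(\frac{z-u}v\Big)\frac{du\,dv}{v^2}.$$

Write $D^be^{i\xi z}=\xi^be^{i\xi z}$. By (6), $T_1$ is the identity on $\mathcal E$, and $T_{v^{-b}}$ is a positive multiple of $D^b$.

A positive weight $w$ is called *$\varepsilon$-regular* if $W(x,t)=\log w(x+ie^{-t})$ is $C^2$ in $t$ and

$$|W(x,t)-W(x',t)|\le\varepsilon e^t|x-x'|,\qquad-\varepsilon\le\partial_tW\le2+\varepsilon,\qquad|\partial_t^2W|\le\varepsilon .$$

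*Lemma 2.4*
There is an absolute $\varepsilon\in(0,1/4]$ such that the following hold for all $\varepsilon$-regular $w$, all $G\in\mathcal E$ and all $z\in\mathbb H$.

(i) $\sqrt y\,|T_wG(z)|\le Cw(z)$.

(ii) If $0<\theta<1$ and $w$ is constant on $\{v\ge\theta y\}$, then $\sqrt y\,|T_wG(z)-w(z)G(z)|\le C\theta w(z)$.

(iii) If $\sqrt y\,|G(z)|\ge1-\varepsilon$, then $y\operatorname{Re}\big(T_wG(z)\overline{G(z)}\big)\ge\varepsilon w(z)$.

*Proof*
Replace $G$ by $\sqrt y\,G(x+y\,\cdot)$ and $w$ by $w(x+y\,\cdot)/w(z)$. This preserves the hypotheses, so we may assume $z=i$ and $w(i)=1$.

Put $r=1+|u|+v$. Following the path $i\to ir\to u+ir\to u+iv$, we find, for any $\varepsilon\le1/4$,

$$w(u+iv)\le r^\varepsilon e^\varepsilon(r/v)^{2+\varepsilon}\le2r^{1/4}(r/v)^3 .$$

Also $1+|i-u|/v\ge r/(2v)$. Thus the integrand of $T_wG(i)$, with respect to $du\,dv$, is bounded by the integrable function

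$$Cv^{1/2}r^{-11/4}.\tag{7}$$

This proves (i). Since $T_1G=G$, integrating (7) over $v<\theta$ proves (ii).

Suppose (iii) fails for every $\varepsilon=1/n$, $n\ge4$. After multiplication by unimodular constants, we obtain $G_n\in\mathcal E$ and $(1/n)$-regular weights $w_n$ with

$$w_n(i)=1,\qquad G_n(i)\to1,\qquad\limsup\operatorname{Re}T_{w_n}G_n(i)\le0 .$$

Pass to a subsequence along which $G_n\to G$ locally uniformly and $\partial_tW_n(0,0)\to b\in[0,2]$. Regularity gives $w_n(u+iv)\to v^{-b}$ pointwise. By (7) and dominated convergence, $T_{w_n}G_n(i)-T_{v^{-b}}G_n(i)\to0$. Hence

$$\limsup\operatorname{Re}D^bG_n(i)\le0 .\tag{8}$$

This is impossible for $b=0$.

The function $\sqrt y\,|G|$ has a maximum at $i$, and $G(i)=1$. Therefore $G'(i)=i/2$. Moreover, $|G(i+s)|^2\le1$ for real $s$, with equality at $s=0$. Its second derivative at $0$ is nonpositive, which gives

$$-\operatorname{Re}G''(i)\ge|G'(i)|^2=\tfrac14 .\tag{9}$$

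Since $D^2G_n=-G_n''$, this excludes $b=2$.

For $0<b<2$, a check on exponentials shows that

$$D^bG_n(i)=c_b\int_0^\infty\frac{2G_n(i)-G_n(i+s)-G_n(i-s)}{s^{1+b}}\,ds,\qquad c_b>0 .$$

By Cauchy's estimates, the numerator is bounded by $C\min(1,s^2)$, so we may pass to the limit. The real part of the limiting numerator is nonnegative, because $|G(i\pm s)|\le1$. By (9), it is positive for small $s$. This contradicts (8). □

The last step is the familiar maximum principle for the fractional Laplacian; see, for example, [17]. Analyticity makes it strict, which allows slopes slightly larger than $2$.

From now on $\varepsilon$ is fixed as in Lemma 2.4, and

$$\beta=2+\varepsilon/2,\qquad\beta_1=2+\varepsilon .$$

We return to the disk through $a=e^{iz}$. A weight that is $2\pi$-periodic in $x$ and constant for large $y$ is regarded as a function on $\mathbb D$. Let $\lambda$ be the measure $dx\,dy/y^2$ on $\mathbb D$. The $\lambda$-measure of every cell lies between two absolute constants.

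*Lemma 2.5*
There are absolute constants $\delta_0,y_0,\tau\in(0,1)$, with $C_0\delta_0\le1/12$, that have the following property. Let $\Lambda$ be $\delta_0$-dense. Let $w\le1$ be $\varepsilon$-regular, $2\pi$-periodic, constant for $y\ge y_0$, and equal to $1$ for $y\le2/K$. Then the identity on polynomials is a sum $T+L$ of linear maps such that, whenever $[g]_\Lambda\le1$,

$$|\widetilde{Tg}|\le Cw\quad\text{on }\mathbb D,\tag{10}$$

$$|\tilde g-\tau\widetilde{Tg}|\le1-cw\quad\text{on }\Lambda,\tag{11}$$

$$\deg Lg<K,\qquad\|Lg\|^2\le C\lambda(\{w<1\}).\tag{12}$$

*Proof*
Lift $g$ to $G(z)=\sqrt2\,e^{iz/2}g(e^{iz})$. If $H$ is the lift of another polynomial $h$, then

$$\tilde h\,\overline{\tilde g}=(\sinh y)\,H\bar G .$$

Choose $\delta_0$ with $C_0\delta_0\le\varepsilon/3$. By Lemma 2.1, $[g]_\Lambda\le1$ implies $(1-\varepsilon/3)G\in\mathcal E$.

The function $U_v(u)=(1-w(u+iv))G(u+iv)$ has a Fourier series with frequencies $\xi\in\mathbb Z+\frac12$. It vanishes for $v\le2/K$. By (6),

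$$T_{1-w}G=\sum_\xi d_\xi e^{i\xi z},\qquad d_\xi=\int_0^\infty\phi(v\xi)\,\widehat{U_v}(\xi)\,\frac{dv}v,$$

and only $0<\xi<K$ occur. So $T_{1-w}G$ is the lift of a polynomial $Lg$ of degree less than $K$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_\xi|d_\xi|^2\le C\int_0^\infty\!\!\int_0^{2\pi}|U_v(u)|^2\,\frac{du\,dv}v\le C\lambda(\{w<1\}).$$

This proves (12). The polynomial $Tg=g-Lg$ has the lift $T_wG$.

Next we prove (10), together with

$$\operatorname{Re}\big(\widetilde{Tg}\,\overline{\tilde g}\big)\ge\varepsilon w\quad\text{wherever }|\tilde g|\ge1-\varepsilon/3 .\tag{13}$$

Choose $y_1\in(0,1)$ so that $\sqrt{y/\sinh y}\ge1-\varepsilon/3$ for $y\le y_1$. In this region, both claims follow from Lemma 2.4(i) and (iii), because $(1-\varepsilon/3)^3\ge1-\varepsilon$.

Put $y_0=\theta y_1$, and let $w_\infty$ be the value of $w$ for $y\ge y_0$. Apply Lemma 2.4(ii) on the circle $|a|=e^{-y_1}$, and then the maximum principle to $Tg-w_\infty g$. For a sufficiently small absolute $\theta$, we get

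$$|\widetilde{Tg}-w_\infty\tilde g|\le\frac{C\theta w_\infty}{\sqrt{1-e^{-2y_1}}}\le\frac{w_\infty}4\qquad(|a|\le e^{-y_1}).$$

This gives (10) and (13) in the remaining region.

Finally, consider a point of $\Lambda$, and take $\tau$ small. If $|\tilde g|\ge1-\varepsilon/3$ there, then (10) and (13) give

$$|\tilde g-\tau\widetilde{Tg}|^2\le1-2\tau\varepsilon w+C\tau^2w^2\le1-\tau\varepsilon w .$$

Otherwise $|\tilde g-\tau\widetilde{Tg}|\le1-\varepsilon/3+C\tau\le1-\varepsilon/6$. Both cases give (11). □

The next lemma adapts the weight to $n$ arbitrary cells. Its cost is $O(n)$ cells, however the given cells are placed.

*Lemma 2.6*
For any $K\ge1$ and any cells $Q_1,\dots,Q_n$, there is a weight $w$ as in Lemma 2.5 such that $\{w<1\}$ meets at most $Cn$ cells and

$$w(a)\le C\big((j/n)^\beta+(K(1-|a|))^{-\beta}\big)\qquad(a\in Q_j).\tag{14}$$

*Proof*
Fix $s_0$ and a smooth probability density $\psi$ supported in $[-s_0,s_0]$ with $3\int|\psi'|\le\varepsilon$. Put $\gamma=\varepsilon e^{-s_0}/4$ and $y_*=e^{-s_0}y_0$. Let $\mathcal C$ be the class of positive $2\pi$-periodic functions $\omega$ for which $\Omega(x,t)=\log\omega(x+ie^{-t})$ is locally Lipschitz and satisfies, almost everywhere,

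$$|\partial_x\Omega|\le4\gamma e^t,\qquad-\gamma\le\partial_t\Omega\le\beta_1 .$$

This class is closed under finite maxima, finite minima and positive multiples.

If $Q_j=Q_{k,l}$, put $h_j=2^{-k}$, $d_j(x)=\operatorname{dist}(x-2\pi lh_j,2\pi\mathbb Z)$ and $r_j=h_j+y+d_j(x)$. Define

$$\omega_j=(r_j/h_j)^\gamma\max\{1,\gamma r_j/y\}^{\beta_1}\quad(1\le j\le n),\qquad\omega_0=\max\{1,y_*/y\}^{\beta_1}.$$

These functions are at least $1$, and they belong to $\mathcal C$. Indeed, for $j\ge1$,

$$y|\partial_x\log\omega_j|\le\big(\gamma+\beta_1\mathbf 1_{\{y<\gamma r_j\}}\big)\frac y{r_j}\le4\gamma,$$

$$-y\,\partial_y\log\omega_j=-\gamma\frac y{r_j}+\beta_1\Big(1-\frac y{r_j}\Big)\mathbf 1_{\{y<\gamma r_j\}}\in[-\gamma,\beta_1].$$

Set $\theta_j=(j/n)^\beta$ for $j\ge1$, $\theta_0=\theta_1$, and

$$\chi=\Big(\frac{2e^{s_0}}{Ky_*}\Big)^{\beta_1}\omega_0,\qquad\omega=\min\Big\{1,\ \max\big\{\chi,\ \min_{0\le j\le n}\theta_j\omega_j\big\}\Big\}.$$

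Then $\omega\in\mathcal C$. It is constant for $y\ge y_*$, and it equals $1$ for $y\le2e^{s_0}/K$. Define $w$ by

$$W(x,t)=\int\Omega(x,t-s)\psi(s)\,ds .$$

The choices of $\gamma$ and $\psi$ make $w$ $\varepsilon$-regular. Also $w\le1$, $w$ is constant for $y\ge y_0$, and $w=1$ for $y\le2/K$. Moreover, $w\le C\omega$.

On $Q_j$ we have $\omega_j\le C$, unless $Q_j=Q_{0,0}$, in which case $\omega_0\le C$. In addition, $\min(1,\chi)\le C(K(1-|a|))^{-\beta}$. This proves (14).

It remains to count cells. For $j\ge1$, the inequality $\omega_j<s$ implies

$$y>\gamma s^{-1/\beta_1}h_j^{-\gamma/\beta_1}(h_j+d_j(x))^{1+\gamma/\beta_1}.$$

Integrating $y^{-2}$, first in $y$ and then in $x$, gives $\lambda(\{\omega_j<s\})\le Cs^{1/\beta_1}$. The same bound is clear for $j=0$.

Suppose $w(x+iy)<1$ at a point of a cell $Q\ne Q_{0,0}$. Then $\theta_j\omega_j(x+iy')<1$ for some $j$ and some $y'$ with $|\log(y'/y)|\le s_0$. Since $\omega_j\in\mathcal C$, we have $\omega_j<C/\theta_j$ on all of $Q$. The number of such cells is therefore at most

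$$C\sum_{j=0}^n\theta_j^{-1/\beta_1}\le C\sum_{j=1}^n(n/j)^{\beta/\beta_1}\le Cn,$$

because $\beta<\beta_1$. □

The last two lemmas are needed only when finitely many measurements are given.

*Lemma 2.7*
Let $K\ge2$. Let $\Lambda_0=\{(j/N_1)e^{2\pi il/N_2}:0\le j<N_1,\ 0\le l<N_2\}$ be the polar grid of [2], with $N_1,N_2\ge500K/\delta_0$. Then

$$\Lambda=\Lambda_0\cup\{a\in\mathbb D:1-|a|\le1/(60K)\}$$

is $\delta_0$-dense, and $[g]_{\Lambda_0}=[g]_\Lambda$ whenever $\deg g<K$. For every $\mu\in M(\Lambda)$ there is $\mu_0\in M(\Lambda_0)$ with $P_KS\mu_0=P_KS\mu$ and $\|\mu_0\|_1\le\|\mu\|_1$.

*Proof*
Density follows from $\varrho(a,b)\le|a-b|/(1-|a|)$. Let $\deg g<K$. On $|a|=1-1/K$ we have $|g|\le\sqrt K\,[g]$. Hence $|g|\le(1-1/K)^{1-K}\sqrt K\,[g]\le e\sqrt K\,[g]$ on $\mathbb D$. On the added annulus this gives $|\tilde g|\le[g]/2$, whereas $[g]_\Lambda\ge\frac{11}{12}[g]$. So $[g]_{\Lambda_0}=[g]_\Lambda$. The last assertion follows from the Hahn–Banach theorem, as in Lemma 2.1. □

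*Lemma 2.8* (Gordon's escape theorem [18, Theorem 9.21])
Let $V$ be a subset of the unit sphere of $\mathbb R^d$, and let $\Gamma$ be a standard Gaussian vector. Suppose $\mathbb E\sup_{u\in V}\Gamma\cdot u\le\sqrt m/5$. If $\Phi\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries, then $\inf_{u\in V}|\Phi u|\ge1/4$ with probability at least $1-e^{-m/32}$.

## 3. Main results

Recall that $\beta>2$ and $\delta_0>0$ are absolute constants. For $\sigma\in M(\mathbb D)$, define

$$E_n(\sigma)=\sum_{j\ge1}\min\{1,(j/n)^\beta\}\,\sigma_j^*,\qquad F_K(\sigma)=\int\min\{1,(K(1-|a|))^{-\beta}\}\,d|\sigma|(a).$$

The first quantity measures sparsity. The second measures the part of $\sigma$ that is not resolved at frequency $K$, and it tends to $0$ as $K\to\infty$. From $\sigma_j^*\le j^{-1/q}\|\sigma\|_q$ and $t_n(\sigma)\le(\sigma_n^*)^{1-q}\|\sigma\|_q^q$, we obtain

$$E_n(\sigma)\le Cn^{1-1/q}\|\sigma\|_q\qquad(1\le1/q\le2+\beta/2).\tag{15}$$

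The decreasing order of the cell masses minimizes the sum defining $E_n$. Therefore

$$E_n(\sigma+\sigma')\le E_n(\sigma)+\|\sigma'\|_1 .\tag{16}$$

*Theorem 1*
Let $\Lambda$ be $\delta_0$-dense, and let $f=S\sigma$ with $\sigma\in M(\mathbb D)$. For every $\mu\in M(\Lambda)$ and all integers $n,K\ge1$, the difference $\Delta=S\mu-f$ satisfies

$$t_n(\mu)+\|\Delta\|_\Lambda\le C_1\Big((\|\mu\|_1-\|f\|_\Lambda)_++\sqrt n\,\|P_K\Delta\|+E_n(\sigma)+F_K(\sigma)\Big),\tag{17}$$

where $C_1$ is absolute.

*Proof*
Apply Lemma 2.6 to the $n$ heaviest cells of $\sigma$, in decreasing order. Let $T,L$ be the operators of Lemma 2.5 for the resulting weight. Put

$$X=\int w\,d|\mu|,\qquad Y=\int w\,d|\sigma|,\qquad Z=\sqrt n\,\|P_K\Delta\|.$$

By Lemma 2.6, there is an absolute integer $n_0$ such that

$$t_{n_0n}(\mu)\le X,\qquad Y\le C(E_n(\sigma)+F_K(\sigma)),\qquad\lambda(\{w<1\})\le Cn .\tag{18}$$

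Let $g$ be a polynomial with $[g]_\Lambda\le1$. By (10) and (12), $|\langle Tg,\Delta\rangle|\le C(X+Y)$ and $|\langle Lg,\Delta\rangle|\le CZ$. Thus (4) gives

$$\|\Delta\|_\Lambda\le C(X+Y+Z).\tag{19}$$

To estimate $X$, define $g_0=g$ and

$$g_{j+1}=g_j-\tau Tg_j=(1-\tau)g_j+\tau Lg_j .$$

By (11) and induction, $[g_j]_\Lambda\le1$ for all $j$. For $k\ge1$, (10) and (11) then give

$$|\tilde g_k|\le1-cw\ \text{ on }\Lambda,\qquad|\tilde g-\tilde g_k|\le Ckw\ \text{ on }\mathbb D .$$

Solving the recursion, we also have

$$g_k=(1-\tau)^kg+Lh,\qquad h=\tau\sum_{j<k}(1-\tau)^{k-1-j}g_j,\qquad[h]_\Lambda\le1 .$$

Consequently,

$$\begin{aligned}\operatorname{Re}\langle g,f\rangle&=\operatorname{Re}\langle g-g_k,S\sigma\rangle+\operatorname{Re}\langle g_k,S\mu\rangle-\operatorname{Re}\langle g_k,\Delta\rangle\\&\le CkY+\|\mu\|_1-cX+(1-\tau)^k\|\Delta\|_\Lambda+CZ .\end{aligned}$$

Take the supremum over $g$ and insert (19). For a sufficiently large absolute $k$, the term $C(1-\tau)^kX$ is at most $cX/2$. We conclude that

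$$X\le C\big((\|\mu\|_1-\|f\|_\Lambda)_++Y+Z\big).$$

With (18) and (19), this proves (17) with $t_{n_0n}$ in place of $t_n$.

If $n\ge n_0$, apply this result to $n'=\lfloor n/n_0\rfloor$ and use $E_{n'}\le CE_n$. If $n<n_0$, then $\|\sigma\|_1\le CE_n(\sigma)$. In that case (17) follows from $\|f\|_\Lambda\le2\|\sigma\|_1$, because its left side is at most $2\|\mu\|_1+\|f\|_\Lambda$. □

*Remark 1.1*
For a basis, inequalities like (17) follow by splitting the coordinates, and they underlie the convergence rates of $\ell_1$-regularization [19]. Here the contraction $I-\tau T$ replaces the coordinate projection.

*Remark 1.2*
Li and Qian impose the constraint of (1) only along the $K$ leading singular directions. In the limit of fine polar grids, these directions are $1,z,\dots,z^{K-1}$, and the constraint becomes $P_KS\mu=P_Kf$. For a minimizer of this problem, the first two terms on the right of (17) vanish. Hence $t_n(\mu)\le C(E_n(\sigma)+F_K(\sigma))$. Letting $n\to\infty$ also gives $\|S\mu-f\|\le CF_K(\sigma)$. Both bounds hold on the finite grids of Lemma 2.7 as well.

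*Theorem 2*
Let $\Lambda$ be $\delta_0$-dense and $1/3\le p\le1$. Every solution $\mu$ of (1) satisfies

$$\|\mu\|_p\le C_p\inf\{\|\sigma\|_p:\sigma\in M(\mathbb D),\ S\sigma=f\}.$$

If $\Lambda$ is also separated, with at most $J$ points in each cell, then (2) holds with constant $C_pJ^{1/p-1}$.

*Proof*
The case $p=1$ is in Lemma 2.1, so let $p<1$ and $S\sigma=f$. In (17) we have $\Delta=0$ and $\|\mu\|_1=\|f\|_\Lambda$. Letting $K\to\infty$ gives

$$t_n(\mu)\le CE_n(\sigma).\tag{20}$$

For $n\ge2$ we have $n\mu_n^*\le2t_{\lfloor n/2\rfloor}(\mu)$, and also $\mu_1^*\le2E_1(\sigma)$. So $\mu_n^*\le CE_n(\sigma)/n$ for all $n$. Grouping the terms dyadically, we obtain

$$\|\mu\|_p^p\le\sum_{k\ge0}2^k(\mu^*_{2^k})^p\le C\sum_{j\ge0}(2^j\sigma^*_{2^j})^p\sum_{k\ge0}2^{k(1-p)}\min\{1,2^{(j-k)\beta p}\}.$$

Since $0<1-p<\beta p$, the inner sum is at most $C_p2^{j(1-p)}$. Finally, $\sum_j2^j(\sigma^*_{2^j})^p\le2\|\sigma\|_p^p$. The statement for separated sets follows from the comparison of cell masses and coefficients in Section 2. □

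*Remark 2.1*
The proof works for all $p>1/(1+\beta)$, and hence slightly below $1/3$.

*Theorem 3*
Let $\Lambda$ be $\delta_0$-dense, $0<\alpha\le5/2$, $M>0$ and $n\ge1$. Suppose $R_k(f)\le M(k+1)^{-\alpha}$ for all $k\ge0$. Assume one of the following:

(i) $\alpha>1/2$, and $\mu$ solves (1);

(ii) $\mu\in M(\Lambda)$ minimizes $\|\mu\|_1$ subject to $\|S\mu-f\|\le Mn^{-\alpha}$.

In each case the problem is feasible, and

$$\|f-S\mu^{(2n)}\|\le C_\alpha Mn^{-\alpha}.$$

If $\Lambda$ has at most $J$ points in each cell, the same bound holds for the sum of the $n'$ largest terms of $\mu$, for any $n'\ge2Jn$.

*Proof*
For $k\ge0$, choose $r_k\in\mathcal R_{2^k}$ with $\|f-r_k\|\le M2^{-k\alpha}$, and put $r_{-1}=0$. Since $r_k-r_{k-1}\in\mathcal R_{2^{k+1}}$, Lemma 2.3 gives $r_k-r_{k-1}=S\sigma_k$ with

$$\|\sigma_k\|_q\le CM2^{k(1/q-1/2-\alpha)}\qquad(1/4\le q\le1).\tag{21}$$

Let $2^{l-1}<n\le2^l$ and $\sigma'=\sum_{k\le l}\sigma_k$, so that $S\sigma'=r_l$. Take $1/q=2+\beta/2\in(3,4)$. The exponent in (21) is then positive. Summing $q$-th powers gives $\|\sigma'\|_q\le CMn^{1/q-1/2-\alpha}$, and (15) gives

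$$E_n(\sigma')\le CMn^{1/2-\alpha}.$$

In case (i), (21) with $q=1$ shows that $\sigma=\sum_k\sigma_k$ converges and that $\|\sigma-\sigma'\|_1\le C_\alpha Mn^{1/2-\alpha}$. Since $S\sigma=f$, the problem is feasible. Now (16) and (20) give

$$t_n(\mu)\le C_\alpha Mn^{1/2-\alpha}.$$

In case (ii), every representation of $r_l$ on $\Lambda$ is feasible. Hence $\|\mu\|_1\le\|r_l\|_\Lambda$ and $\|S\mu-r_l\|\le2Mn^{-\alpha}$. Theorem 1, applied to $r_l$ with $K\to\infty$, gives the same bound for $t_n(\mu)$.

In both cases, Lemma 2.2 completes the proof. □

We turn to CS. A polynomial of degree less than $K$ is identified with the vector in $\mathbb R^{2K}$ formed by the real and imaginary parts of its coefficients.

*Theorem 4*
Let $K\ge2$, $n\ge1$ and $m\ge Cn\log K$. Let $\Lambda$ be $\delta_0$-dense, or a finite polar grid as in Lemma 2.7. Let $\Phi\in\mathbb R^{m\times2K}$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-m/32}$, the following holds for all $f=S\sigma$ and all data $\mathbf y$ with $|\mathbf y-\Phi P_Kf|\le\eta$. Every solution $\mu\in M(\Lambda)$ of

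$$\min\|\mu\|_1\quad\text{subject to}\quad|\mathbf y-\Phi P_KS\mu|\le\eta$$

satisfies

$$\|P_K(S\mu-f)\|+\frac{t_n(\mu)}{\sqrt n}\le C\Big(\frac{E_n(\sigma)+F_K(\sigma)}{\sqrt n}+\eta\Big).\tag{22}$$

In particular, if $f=\sum c_je_{a_j}$ with $|a_j|\le1-1/N$, and $K\ge nN$, then

$$\|f-P_KS\mu\|\le C\big(n^{1/2-1/p}\|c\|_{\ell_p}+\eta\big)\qquad(1/3\le p\le1).\tag{23}$$

*Proof*
By Lemma 2.7, a minimizer on the polar grid is also a minimizer on a $\delta_0$-dense set. So we may assume that $\Lambda$ is $\delta_0$-dense. Let

$$V=\{P_Kh:\ \|P_Kh\|=1,\ \|h\|_{\mathbb D}\le2C_1\sqrt n\}.$$

Regard a standard Gaussian vector $\Gamma\in\mathbb R^{2K}$ as a polynomial. The real and imaginary parts of each $\tilde\Gamma(a)$ are centered Gaussian variables of variance at most $1$. By Lemma 2.7, $[\Gamma]$ is at most twice the maximum of $|\tilde\Gamma|$ over $CK^2$ fixed points. Thus

$$\mathbb E\sup_{u\in V}\Gamma\cdot u\le2C_1\sqrt n\ \mathbb E\,[\Gamma]\le C\sqrt{n\log K}\le\sqrt m/5 .$$

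We work on the event given by Lemma 2.8.

Put $\Delta=S\mu-f$ and $E=E_n(\sigma)+F_K(\sigma)$. Every representation of $f$ on $\Lambda$ is feasible, so $\|\mu\|_1\le\|f\|_\Lambda$. Also $|\Phi P_K\Delta|\le2\eta$.

If $\sqrt n\,\|P_K\Delta\|>E$, then (17) gives

$$\|\Delta\|_{\mathbb D}\le\|\Delta\|_\Lambda\le2C_1\sqrt n\,\|P_K\Delta\|.$$

In that case $P_K\Delta/\|P_K\Delta\|\in V$, and so $\|P_K\Delta\|\le8\eta$. In all cases, $\|P_K\Delta\|\le E/\sqrt n+8\eta$. Substituting this into (17) proves (22).

For (23), take $\sigma=\sum c_j\delta_{a_j}$. Then use (15), together with $F_K(\sigma)\le n^{-\beta}\|c\|_{\ell_1}$ and $\|f-P_Kf\|\le e^{-n}\|c\|_{\ell_1}$. □

*Remark 4.1*
Let $N\ge m^2$, $m\ge C\log N$, $K=mN$ and $\eta=0$. On the class $\|c\|_{\ell_p}\le1$, (23) gives the error $C(\log N/m)^{1/p-1/2}$. No method based on $m$ real linear measurements has a better order.

Indeed, the Gram matrix of $N$ equally spaced kernels of radius $r=1-1/N$ has the eigenvalues

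$$\frac{N(1-r^2)r^{2j}}{1-r^{2N}}\ge e^{-2},\qquad0\le j<N .$$

By [20], every subspace of $\mathbb R^N$ of codimension at most $m<N$ contains a vector of $\ell_p$-quasinorm $1$ and Euclidean norm at least $c_p\min\{1,\log(eN/m)/m\}^{1/p-1/2}$. Apply this to the null space of the measurements. The corresponding signal and its negative give the same data.

*Remark 4.2*
The $\ell_1$-norm here uses the modulus of each complex coefficient. The computations in [2] add the absolute values of the real and imaginary parts instead. Our theorems do not cover that variant.

Lastly, we show that Theorems 2 and 3 cannot hold for all exponents. The proof is a uniqueness argument for Wolff–Denjoy series (compare [21]), with a density of the kind used by Seip [22].

*Theorem 5*
Let $\Lambda$ be separated and $\delta_0$-dense, and put

$$d(\Lambda)=\limsup_{r\to1}\frac{\sum_{a\in\Lambda,\ 0<|a|<r}\log(r/|a|)}{\log(1/(1-r))}<\infty .$$

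There are $a_1,a_2\in\Lambda$ and a unimodular $\zeta$ with the following property. For $f=e_{a_1}-\zeta e_{a_2}$, no solution of (1) belongs to $\ell_p$ when $0<p<1/(d(\Lambda)+1/2)$. In particular, every solution has infinitely many nonzero terms.

*Proof*
The number $d(\Lambda)$ is finite because each generation $k\ge1$ of cells contributes at most $2J$ to the sum.

Choose $a_1\in\Lambda$. Density, applied at a point at distance $2\delta_0$ from $a_1$, gives $a_2\in\Lambda$ with $\delta_0\le\varrho(a_1,a_2)\le3\delta_0$. With $\zeta$ from (3), Lemma 2.1 gives $\|f\|_\Lambda\le6C_0\delta_0<2$. So the two-term expansion is not a minimizer.

Suppose a minimizer belongs to $\ell_p$, where $0<p\le1$. We shall prove that $d(\Lambda)\ge1/p-1/2$. This suffices, since the case $p=1$ shows that the range of $p$ in the theorem lies below $1$.

Subtracting the two-term expansion gives a nonzero sequence $(c_a)\in\ell_p(\Lambda)$ with $\sum c_ae_a=0$. Put $A_a=\bar c_a\sqrt{1-|a|^2}$. Then $\sum A_ah(a)=0$ for every $h\in H^2$. The function

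$$\Psi(z)=\sum_{a\in\Lambda}\frac{A_a}{z-a}$$

is meromorphic in $\mathbb D$ and has at least one pole. For fixed $z\in\mathbb D\setminus\Lambda$, the function

$$h(a)=\frac1{z-a}\bigg(1-\Big(\frac{1-|z|^2}{1-\bar za}\Big)^{2/p}\bigg)$$

belongs to $H^2$. It follows that

$$\Psi(z)=\sum_{a\in\Lambda}\frac{A_a}{z-a}\Big(\frac{1-|z|^2}{1-\bar za}\Big)^{2/p}.\tag{24}$$

The substitution $z=\varphi_a(u)$ gives

$$\int_{\mathbb D}\frac{(1-|a|^2)^{p/2}(1-|z|^2)^{p/2}}{|z-a|^p\,|1-\bar za|^2}\,dA(z)=\int_{\mathbb D}\frac{(1-|u|^2)^{p/2}}{|u|^p\,|1-\bar au|^2}\,dA(u).$$

The right side is at most $2\pi\int_0^1s^{1-p}(1-s^2)^{p/2-1}ds$, uniformly in $a$. Taking $p$-th powers in (24), we obtain

$$\int_{\mathbb D}|\Psi|^p(1-|z|^2)^{p/2-2}\,dA\le C_p\sum|c_a|^p<\infty .$$

Hence the mean of $|\Psi|^p$ over $|z|=r$ is at most $(1-r)^{1-p/2}$ along a sequence $r\to1$. Along that sequence, Jensen's formula and the concavity of the logarithm give

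$$-\sum_{a\in\Lambda,\ 0<|a|<r}\log\frac r{|a|}-O(1)\le\frac1{2\pi}\int_0^{2\pi}\log|\Psi(re^{it})|\,dt\le\Big(\frac1p-\frac12\Big)\log(1-r).$$

Therefore $d(\Lambda)\ge1/p-1/2$. □

*Remark 5.1*
For this signal, $R_2(f)=0$. Let $f_n$ be the sum of the $n$ largest terms of a minimizer. Theorem 3 gives $\|f-f_n\|=O(n^{-5/2})$. The $n$-th largest coefficient has modulus $\|f_n-f_{n-1}\|$, so Theorem 5 excludes $\|f-f_n\|=O(n^{-\alpha})$ for $\alpha>d(\Lambda)+1/2$.

## 4. Examples

### 4.1. *Example 1*

Let $\Lambda=\mathbb D$ and

$$f=e_s-e_{-s},\qquad0<s<1/\sqrt2 .$$

For $g(z)=2z$ we have $|\tilde g|\le1$, with equality exactly on the circle $|a|=1/\sqrt2$. Let $\nu_\pm$ be the harmonic measures of this circle at $\pm s$. Put $\nu=2s\sqrt{1-s^2}\,(\nu_++\nu_-)$ and $d\mu=\tilde g\,d\nu$. By symmetry, $\int a^{-1}d\nu=0$. So, for $h\in H^2$,

$$\langle h,S\mu\rangle=\int\frac{h(a)-h(0)}{2a}\,d\nu(a)=\sqrt{1-s^2}\,\big(h(s)-h(-s)\big)=\langle h,f\rangle .$$

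Thus $S\mu=f$. Since $\|\mu\|_1=\langle g,f\rangle$, the measure $\mu$ solves (1).

Any solution must have the form $\tilde g\,d\nu'$, with $\nu'\ge0$ on the same circle. The moments $\int a^kd\nu'=\langle2z^{k+1},f\rangle$, $k\ge0$, determine $\nu'$. The solution is therefore unique, and it has no point masses. This is why sparsity is measured by cell masses for the full dictionary.

### 4.2. *Example 2*

For $0<s<1/2$, consider

$$f(z)=(1-z)^{-s}=\frac{\sin\pi s}\pi\int_0^1\frac{t^{s-1}(1-t)^{-s}}{1-tz}\,dt .$$

This is a representation $f=S\sigma$ in which $\sigma$ is carried by the cells $Q_{k,0}$, with masses $O(2^{-k(1/2-s)})$. Hence $\|\sigma\|_{1/3}<\infty$. By (15), (20) and Lemma 2.2, the $n$ largest terms of any BP solution on a separated $\delta_0$-dense grid approximate $f$ with error $O(n^{-5/2})$. The linear approximation $P_nf$ has error of order $n^{s-1/2}$.

To summarize, BP with a sufficiently dense Szegő dictionary inherits $\ell_p$-sparsity for $1/3\le p\le1$, even when it does not recover the given expansion. It remains open whether Theorem 2 holds for every $p>0$ when $\Lambda=\mathbb D$.
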